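\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{question}{Question}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\poly}{\operatorname{poly}}
\newcommand{\cost}{\operatorname{cost}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\tO}{\tilde O}
\newcommand{\HH}{\mathcal H}
\newcommand{\Select}{\textnormal{\textsc{Select}}}

\title{Deterministic Constant-Factor $k$-Median\\ in Near-Optimal Time for Explicit Metrics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Randomized algorithms approximate metric $k$-median within a constant factor in $\tO(nk)$ time. Costa and Farokhnejad proved that deterministic algorithms with this running time lose a factor of $\Omega(\log n/(\log k+\log\log n))$. Their adversary invents the metric while the algorithm runs. We study \emph{explicit} metrics, such as edit distance, where the distance function is fixed in advance and each point has a $b$-bit description.

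We show that the gap disappears in this setting. Under the standard hardness assumption used to derandomize $\mathsf{AM}$, \textbf{every polynomial-time computable metric admits a deterministic $O(1)$-approximation in $nk\cdot\poly(b)$ time}, on all inputs. General-purpose derandomization would cost another factor of $n$. Conversely, the full guarantee of our algorithm implies exponential circuit lower bounds.

Without any assumption, we determine the best ratio of non-uniform deterministic algorithms that see only distances and run in $\tO(nk)$ time. For the worst space with $2^b$ points it is
\[
\Theta\!\left(1+\frac{\log\min\{n,b\}}{\log k+\log\log n}\right).
\]
The price of determinism is thus governed by the length of one point. Our results extend to $k$-means, and give deterministic constant-factor algorithms for fully dynamic clustering.
\end{abstract}

\section{Introduction}

The $k$-median problem asks for $k$ points that represent a data set well. The input is a set $V$ of $n$ points with weights $w$ and a metric $d$. A solution is a set $S\subseteq V$ of at most $k$ centers, and it pays $\sum_{x\in V}w(x)\,d(x,S)$. In the $k$-means problem the distances are squared.

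\medskip\noindent\textbf{Randomized and Deterministic Algorithms.}
With randomness, a constant approximation can be found in $\tO(nk)$ time, and $\Omega(nk)$ time is necessary \cite{MP02}. Deterministically, a constant approximation can be found in $\tO(n^2)$ time \cite{MP00}. In $\tO(nk)$ time, Guha et al.\ \cite{GMMO00} obtained a polylogarithmic ratio, which Costa and Farokhnejad \cite{CF25} improved to $O(\log(n/k))$. The latter authors also proved a lower bound of $\Omega(\log n/(\log k+\log\log n))$, separating deterministic from randomized algorithms. Similar lower bounds hold for $1$-median \cite{Cha16} and for dynamic clustering \cite{BEF23}.

\medskip\noindent\textbf{Explicit Metrics.}
In these lower bounds the adversary designs a new metric against each algorithm. Someone who clusters strings under edit distance, or curves under Fr\'echet distance, faces a different problem. The distance function is fixed and efficiently computable, and the adversary chooses only the points. The lower bounds do not apply. Yet, to our knowledge, no ratio better than $O(\log(n/k))$ was known for such metrics in general.

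Nor does the theory of derandomization settle the matter. Adleman's argument \cite{Adl78} multiplies the running time by the input length. So do the best conditional worst-case derandomizations \cite{DMOZ20,CT21}, and for general problems this loss is necessary under a nondeterministic form of the strong exponential time hypothesis \cite{CT21}. For $k$-median the result is slower than the quadratic algorithm of \cite{MP00}.

\begin{center}
\fbox{\begin{minipage}{0.92\linewidth}
\begin{question}\label{q}
When the metric is explicit, does a constant approximation for $k$-median in near-optimal time require randomness?
\end{question}
\end{minipage}}
\end{center}

\subsection{Our Results}

We show that it does not: unconditionally for non-uniform algorithms, and under a standard assumption for uniform ones.

A \emph{$b$-bit space} is a metric space whose point set $X$ is a subset of $\{0,1\}^b$. We assume nothing about its geometry. An input is \emph{drawn from} $X$ if $V\subseteq X$. Our algorithms never read the descriptions of the points. They only query distances between input points, as in \cite{CF25}.

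\begin{theorem}\label{thm:main}
For every $b$-bit space $X$ and all $k\le n$ and $\delta\ge1$, there is a deterministic algorithm for $k$-median that runs in $\tO(nk\delta)$ time and, on every weighted $n$-point input drawn from $X$, has approximation ratio
\[
O\!\left(1+\frac{\log\min\{n,b\}}{\log(k\delta\log n)}\right).
\]
The algorithm is a fixed program with an advice string that does not depend on the input. With probability at least $1-e^{-\sqrt n}$, a uniformly random string is valid advice for all inputs at once.
\end{theorem}

The ratio is constant in $\tO(nkb)$ time, and in $\tO(nk)$ time whenever $b\le\poly(k,\log n)$. For $b\ge n$ the algorithm uses neither advice nor any property of $X$. It then applies to all metrics and meets the lower bound of \cite{CF25}.

Our second result removes the advice. Call $X$ \emph{$\tau$-computable} if, for every $r$, some Boolean circuit of size at most $\tau$ (counting inputs) decides whether $d(x,y)\le r$ for all $x,y\in X$. We use the assumption under which $\mathsf{AM}=\mathsf{NP}$ is known \cite{MV05,SU05}.

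\begin{assumption}\label{ass}
For some $\epsilon>0$, some language in $\mathsf E=\mathsf{DTIME}(2^{O(\ell)})$ requires nondeterministic circuits of size $2^{\epsilon\ell}$ on all sufficiently large input lengths $\ell$.
\end{assumption}

\begin{theorem}\label{thm:uniform}
Under Assumption~\ref{ass}, there are a constant $\gamma>0$ and a single deterministic algorithm without advice that, given $b$, $k$ and $\delta$, has the running time and ratio of Theorem~\ref{thm:main} on every $n$-point input drawn from any $n^\gamma$-computable $b$-bit space.
\end{theorem}

\begin{corollary}\label{cor:poly}
Under Assumption~\ref{ass}, for every integer-valued metric on strings that is computable in polynomial time, $k$-median on $n$ strings of length at most $b$ has a deterministic $O(1)$-approximation in $nk\cdot\poly(b)$ time. The ratio does not depend on the metric.
\end{corollary}

Evaluating one distance already takes $\poly(b)$ time, so this bound has the same form as the randomized one.

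\medskip\noindent\textbf{Lower Bounds.}
The trade-off in Theorem~\ref{thm:main} is optimal in all parameters.

\begin{theorem}\label{thm:lower}
For every $b$ there is a $b$-bit space $X_b$ such that any deterministic algorithm for $k$-median, with arbitrary advice, that accesses $n$-point inputs drawn from $X_b$ only through $nk\delta$ distance queries has ratio $\Omega(1+\log\min\{n,b\}/\log(k\delta\log n))$.
\end{theorem}

Moreover, Theorem~\ref{thm:uniform} cannot be made unconditional without proving circuit lower bounds.

\begin{theorem}\label{thm:converse}
Suppose that a deterministic polynomial-time algorithm without advice accesses its input only through $\tO(n)$ distance queries, and that for some $\gamma>0$ it is an $O(1)$-approximation for $1$-median on all $n^\gamma$-computable metrics on $\{0,1\}^{\log n}$. Then $\mathsf E$ requires Boolean circuits of size $2^{\Omega(\ell)}$, and hence $\mathsf P=\mathsf{BPP}$.
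\end{theorem}

\medskip\noindent\textbf{Our Results for $k$-Means and Dynamic Clustering.}
All of the above holds for $k$-means with the ratios squared. We also treat point sets that undergo insertions and deletions. In unrestricted metrics, Bateni et al.\ \cite{BEF23} ruled out a deterministic constant approximation for $k$-center with $\poly(k,\log n)$ update time. This barrier disappears as well.

\begin{theorem}\label{thm:dynamic}
For every $b$-bit space $X$, a deterministic data structure with advice maintains a set of at most $n$ points of $X$ in $\tO(kb)$ amortized time per update. On request, it returns an $O(1)$-approximation for $k$-median, $k$-means or $k$-center in $\tO(k^2)$ time. If $X$ is $\tau$-computable and Assumption~\ref{ass} holds, no advice is needed and the update time is $\tO(kb+\poly(\tau))$.
\end{theorem}

\subsection{Related Work}

The closest technique is due to Grossman and Moshkovitz \cite{GM16}. They find a biased coin with failure probability exponentially small in nearly the number of tosses, and use this for non-uniform derandomization without slowdown. Lemma~\ref{lem:select} is an instance of their idea, implemented by the halving rule of \cite{EMM06}. Their method does not by itself remove the advice. A logarithmic dependence on $b$ also appears in the work of Altschuler et al.\ \cite{ADTT25} on Poincar\'e inequalities for random graphs mapped into a finite metric space, which concern the average distance.

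We build on several ideas from clustering. Lemma~\ref{lem:layers} is a form of the peeling argument of \cite{MP02}, and Section~\ref{sec:dynamic} follows its dynamic version in \cite{BCLP23}. Lemma~\ref{lem:hier} is a fixed-radius form of the restricted hierarchy of \cite{CF25}. Our adversary is a truncated version of those in \cite{Cha16,BEF23,CF25}.

Deterministic clustering has also been studied in Euclidean spaces \cite{CSS23} and on graphs \cite{FNRS26}. Distance queries are expensive when the input is a graph, and our results do not give near-linear time in the size of the graph.

\subsection{Organization}

Section~\ref{sec:prelim} fixes notation and Section~\ref{sec:overview} explains the ideas. Sections~\ref{sec:cover} and~\ref{sec:forall} develop the components, which Section~\ref{sec:alg} assembles into our algorithms. Section~\ref{sec:lower} contains the lower bounds and Section~\ref{sec:dynamic} the dynamic data structure.

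\section{Preliminaries}\label{sec:prelim}

Distances between distinct input points lie in $[1,\Delta]$, and $\tO(\cdot)$ hides factors polylogarithmic in $n$ and $\Delta$. Logarithms are to base $2$, and $n\ge4$. Except in Corollary~\ref{cor:poly}, distance queries and arithmetic operations take unit time. To treat both objectives together, fix $z\in\{1,2\}$ and put
\[
\cost(S)=\Big(\sum_{x\in V}w(x)\,d(x,S)^z\Big)^{1/z},\qquad \OPT(V)=\min_{S\subseteq V,\ |S|\le k}\cost(S).
\]
A ratio of $\alpha$ for $z=2$ is a ratio of $\alpha^2$ for $k$-means.

\medskip\noindent\textbf{Sparsifiers.}
A \emph{sparsifier with loss $\beta$} is a map $\sigma:V\to V$ such that
\[
\Big(\sum_{x\in V} w(x)\,d(x,\sigma(x))^z\Big)^{1/z}\le\beta\,\OPT(V).
\]
It defines a new input $V'=\sigma(V)$, in which each point carries the total weight of its preimage. Its \emph{size} is $|V'|$.

\begin{lemma}[\cite{GMMO00}]\label{lem:compose}
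An $\alpha$-approximation for $V'$ is a $(\beta+2\alpha(\beta+1))$-approximation for $V$.
\end{lemma}
\begin{proof}
By the triangle and Minkowski inequalities, the costs of any center set on $V$ and on $V'$ differ by at most $\beta\,\OPT(V)$. Moving each optimal center to its nearest point of $V'$ at most doubles its distance to any point of $V'$. Hence $\OPT(V')\le2(\beta+1)\OPT(V)$, and the lemma follows.
\end{proof}

\noindent\textbf{Two Black Boxes.} Our static algorithms rely on the following results.

\begin{theorem}[\cite{MP00}]\label{thm:mp}
Weighted $k$-median and $k$-means have deterministic $O(1)$-approximation algorithms that run in $\tO(n^2)$ time.
\end{theorem}

\begin{theorem}[\cite{SU05}]\label{thm:prg}
Under Assumption~\ref{ass}, given $N$, one can deterministically compute in $\poly(N)$ time a list of $N$-bit strings with the following property. For every nondeterministic circuit of size at most $N$, which reads a prefix of the string, the fraction of the list that it accepts is within $1/20$ of the fraction of all strings that it accepts.
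\end{theorem}

\section{Technical Overview}\label{sec:overview}

Approximating $k$-median reduces to a covering task. We are promised that half of the points lie in $k$ unknown sets of diameter $r$, and must cover a constant fraction of the points by few balls of radius $O(r)$. Balls around $O(k)$ random points will do. The difficulty for a deterministic algorithm is that the points it picks may all lie in the other half.

\subsection{Idea I: Outnumbering the Inputs}

A fixed $b$-bit space has only $2^{sb}$ tuples of $s$ points. If an algorithm fails on each with probability far below $2^{-sb}$, one choice of its random bits works for all of them. We can reach this probability by drawing about $sb$ candidate center sets, but evaluating them all on the entire input takes quadratic time. Instead we repeatedly discard the worse half of the candidates, while doubling the number of points on which each survivor is tested. A round goes wrong only if a constant fraction of its estimates are wrong. This is equally unlikely in every round, and the total time is $\tO(skb)$.

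\subsection{Idea II: One Seed per Block}

To remove the advice we would like to use a pseudorandom generator. There are two obstacles. The generator takes a large polynomial time, and trying all its seeds multiplies the running time by another polynomial.

For the first obstacle, we cut the input into blocks of size $s=n^{2\gamma}$ and cover each block separately. Only $\poly(s)$ pseudorandom bits are needed, so the generator's entire output takes sublinear time to compute.

For the second, each block tries just \emph{one} seed, and the seeds are dealt out to the blocks cyclically. With an ordinary randomized algorithm this would be useless, since the adversary could fill each block with points that defeat its seed. Idea I excludes this: most random strings are defeated by no block at all. Being defeated by some block is an $\mathsf{NP}$ property, so most outputs of a generator against nondeterministic circuits are not defeated either. Blocks that receive a bad seed are simply left uncovered. The input shrinks by a polynomial factor, and the time this frees up lets a hierarchy of constant height finish the job.

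\subsection{The Dependence on $b$}

To pay for the factor $b$ in the running time, we first shrink the input by a factor of $b$. The hierarchy of \cite{CF25} with arity $q$ does this in $\log_q b$ levels, with an additive loss at each level. We can afford $q\approx\sqrt k\,\delta\log n$ after a preliminary step that shrinks the input by a factor of $\sqrt k$ at constant loss.

For the matching lower bound, we truncate the adversary's distances at $h\approx\log_q b$. A point is then described by a neighborhood of size $q^{O(h)}$, and we use this to embed the final metric into a fixed grid with $2^b$ points.

\section{From Covering to Clustering}\label{sec:cover}

This section reduces sparsification to covering, and gives two covering procedures that work in every metric space.

\begin{definition}
A set $U\subseteq V$ is \emph{$r$-clusterable} if it has $k$ disjoint, possibly empty, subsets of diameter at most $r$ that together contain at least half of $U$. In analyses we fix such subsets, call them \emph{clusters}, and call their points \emph{inliers}.

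A \emph{$(\beta,\lambda,\mu)$-covering procedure}, where $\beta\ge1$, takes $U$ and $r$. It returns at most $|U|/\lambda+\mu$ centers in $U$, and assigns some points of $U$ to centers at distance at most $\beta r$. If $U$ is $r$-clusterable, it must assign at least $|U|/300$ points.
\end{definition}

\subsection{The Reduction}

\begin{lemma}\label{lem:layers}
Given a $(\beta,\lambda,\mu)$-covering procedure that takes time $T$ per point, we can compute a sparsifier with loss $O(\beta)$ and size $O(n/\lambda)+\tO(\mu+k)$ in $\tO(nT)$ time.
\end{lemma}
\begin{proof}
We may assume $n>k$. Map the $k$ heaviest points to themselves, and let $\omega$ be the next largest weight. One of the $k+1$ heaviest points is not an optimal center, so $\OPT^z\ge\omega$. Map the other points of weight at most $\omega/(n\Delta^z)$ to the heaviest point. Together they pay at most $\omega$. Split the remaining points into $O(\log(n\Delta))$ classes, so that weights within a class differ by a factor of at most $2$.

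For each class $W$, start with $U=W$ and $r=1$. While $|U|>2k$, run the procedure on $(U,r)$. If it assigns at least $|U|/300$ points, accept these assignments and remove the points from $U$. Otherwise discard its output and double $r$. Finally, map the points left in $U$ to themselves.

Every run with $r\ge\Delta$ is accepted, so there are $O(\log\Delta)$ rejected runs. There are $O(\log n)$ accepted runs, and their sets $U$ have total size at most $300|W|$. This gives the bounds on size and time.

Let $S^\star$ be an optimal solution. For each radius $r$ that is used, let $U_r$ be the set $U$ at its first use. This set is not $(r/2)$-clusterable. For $r>1$ the reason is that the previous run was rejected, and for $r=1$ it is that $|U_r|>2k$. Thus more than half of $U_r$ lies in
\[
W_r=\{x\in W:d(x,S^\star)>r/4\},
\]
and so $w(U_r)\le4w(W_r)$. Summing over the radii used, which are powers of two, the points of $W$ pay at most
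\[
\sum_r(\beta r)^z w(U_r)\le4\beta^z\sum_{x\in W}w(x)\sum_{r<4d(x,S^\star)}r^z\le8(4\beta)^z\sum_{x\in W}w(x)\,d(x,S^\star)^z .
\]
Summing over the classes bounds the loss.
\end{proof}

\subsection{A Hierarchy with Additive Loss}

\begin{lemma}\label{lem:hier}
For integers $q\ge2$ and $h\ge1$, there is a deterministic $(h,q^h,4hk)$-covering procedure that takes $O(h^2qk)$ time per point.
\end{lemma}
\begin{proof}
Let $K=4hk$ and order $U$ arbitrarily. For $0\le i\le h$, cut $U$ into intervals of length $Kq^i$, the last possibly shorter. These are the \emph{blocks} of level $i$. For each block $Y$ we compute a set $C_Y\subseteq Y$ and \emph{mark} some points of $Y$, each within distance $ir$ of $C_Y$. Marks are cleared at the start of each level. At level $0$, we set $C_Y=Y$ and mark everything.

At level $i\ge1$, let $R$ be the union of the sets $C_{Y'}$ over the children $Y'$ of $Y$. For each $p\in R$ in turn, consider the unmarked points of $Y$ within distance $ir$ of $p$. If there are at least $|Y|/K$ of them, mark them and add $p$ to $C_Y$. Then $|C_Y|\le K$ and $|R|\le qK$, which gives the time bound. We return the centers and marked points of level $h$. There are at most $|U|/q^h+K$ centers.

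We claim that a block $Y$ of level $i$ has at most $i|Y|/(4h)$ unmarked inliers. Consider a cluster $Q$. If some point of $Q\cap Y$ was marked in a child, then some $p\in R$ is within $(i-1)r$ of that point, and so within $ir$ of all of $Q$. After $p$ is examined, fewer than $|Y|/K$ points of $Q\cap Y$ are unmarked. Such clusters contribute at most $k|Y|/K=|Y|/(4h)$ in total. The points of all other clusters were unmarked in the children, so the claim follows by induction. At level $h$, at least $|U|/2-|U|/4$ points are therefore marked.
\end{proof}

\subsection{Re-centering}

The radius above grows because a center may drift away from the cluster that it serves. When the ball around a center contains few points, we can afford to search it for a better center. When it contains many, it is already a useful part of a cover.

\begin{lemma}\label{lem:recenter}
There is a deterministic $(2,\sqrt k,O(k\log n))$-covering procedure that takes $O(k\log^2n)$ time per point.
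\end{lemma}
\begin{proof}
Use the blocks of the previous proof with $q=2$, $h=\lceil\log n\rceil$ and $K=4hk$. The only block of level $h$ is $U$. Initially all points are \emph{live}, and level $0$ is as before. Process a block $Y$ of level $i\ge1$ in two steps, with $R$ defined as before.
\begin{enumerate}
\item For each $p\in R$ in turn, let $N(p)$ be the set of live points of $Y$ within distance $2r$ of $p$. If $|N(p)|\ge\sqrt k$, output $p$ as a center and assign $N(p)$ to it. These points are no longer live. Otherwise call $p$ \emph{light}.
\item For each light $p$ and each $u\in N(p)$ in turn, consider the live unmarked points of $N(p)$ within distance $r$ of $u$. If there are at least $|Y|/K$ of them, mark them and add $u$ to $C_Y$.
\end{enumerate}
At the end, also output $C_U$ and assign the marked points to it. There are at most $|U|/\sqrt k+K$ centers. Since $|R|\le\min\{2K,|Y|\}$, a block takes $O(|R|(|Y|+k))=O(K|Y|)$ time.

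We claim that after a block $Y$ of level $i$ is processed, it has at most $i|Y|/(4h)$ live unmarked inliers. For a cluster $Q$, let $Q'$ be the points of $Q\cap Y$ that are live after Step 1. Suppose that some $x\in Q'$ was marked in a child. Then $d(x,p)\le r$ for some $p\in R$, so $Q'\subseteq N(p)$. The point $p$ is light because $x$ is still live. After Step 2 examines $p$ with $u=x$, fewer than $|Y|/K$ points of $Q'$ are unmarked. If there is no such $x$, all of $Q'$ was live and unmarked in the children. The claim follows by induction as before, and at least $|U|/4$ points are assigned.
\end{proof}

\section{A Covering Procedure That Works for All Inputs}\label{sec:forall}

We now use the fact that the space is fixed. Throughout this section, $s$ is a power of two, and $s,b=O(n)$.

A relation $H\subseteq[s]\times[s]$ is \emph{rich} if there are disjoint sets $Q_1,\dots,Q_k\subseteq[s]$ of total size at least $s/4$ with $Q_j\times Q_j\subseteq H$ for all $j$. The \emph{coverage} $c(T)$ of a tuple $T$ over $[s]$ is the fraction of $y\in[s]$ such that $(x,y)\in H$ for some $x\in T$.

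\subsection{The Algorithm \Select}

Let $L=2^\ell$ be the smallest power of two that is at least $256sb$. Put $\epsilon=1/(32\ell)$ and $u=12/\epsilon^2$.

\begin{center}
\fbox{\begin{minipage}{0.92\linewidth}
Draw $L$ independent uniform \emph{candidates} from $[s]^{32k}$. In round $i=0,\dots,\ell-1$, estimate the coverage of each of the $L_i=L/2^i$ remaining candidates on its own $2^iu$ fresh uniform elements of $[s]$. Keep the half with the largest estimates, breaking ties by index. Return the last candidate.
\end{minipage}}
\end{center}

Each round tests $32kLu$ pairs for membership in $H$. The running time and the number of random bits are therefore $\tO(skb)$.

\subsection{Analysis}

\begin{lemma}\label{lem:select}
If $H$ is rich, then \Select\ returns a tuple of coverage at least $1/16$, except with probability at most $2e^{-8sb}$.
\end{lemma}
\begin{proof}
Let $p_j=|Q_j|/s$. The sets $Q_j$ that a random candidate misses have expected total measure at most $\sum_jp_je^{-32kp_j}\le1/(32e)<1/64$. By Markov's inequality, a candidate has coverage at least $1/8$ with probability at least $7/8$. By Hoeffding's inequality, at least $3L/4$ candidates do, except with probability $e^{-L/32}$.

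Call an estimate \emph{wrong} if its error exceeds $\epsilon$. Conditioned on the earlier rounds, the estimates of round $i$ are independent, and each is wrong with probability at most $2e^{-24\cdot2^i}$. The probability that at least $L_i/8$ of them are wrong is at most
\[
2^{L_i}\big(2e^{-24\cdot2^i}\big)^{L_i/8}\le2^{9L/8}e^{-3L}\le e^{-2L}.
\]
All these bad events have total probability at most $e^{-L/32}+\ell e^{-2L}\le2e^{-8sb}$. Suppose that none occurs.

We show by induction that, after $i$ rounds, at least $3L_i/4$ candidates have coverage at least $\theta_i=1/8-2i\epsilon$. If this holds for $i$, then at least $5L_i/8$ estimates in round $i$ are at least $\theta_i-\epsilon$. So every survivor has such an estimate. Fewer than $L_i/8=L_{i+1}/4$ survivors have a wrong estimate, and the others have coverage at least $\theta_{i+1}$. The last candidate thus has coverage at least $\theta_\ell=1/16$.
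\end{proof}

A string $a$ is \emph{good} for a family $\HH$ of relations if \Select, with $a$ as its random bits, achieves coverage at least $1/16$ on \emph{every} rich $H\in\HH$. A union bound gives the following.

\begin{corollary}\label{cor:good}
If $|\HH|\le2^{3sb}$, a uniform string is good for $\HH$ with probability at least $1-e^{-5sb}$.
\end{corollary}

\subsection{Dealing Out the Strings}

For a $b$-bit space $X$, let $\HH_r$ be the family of relations $\{(i,j):d(x_i,x_j)\le r\}$, where $(x_1,\dots,x_s)$ ranges over $X^s$.

\begin{lemma}\label{lem:blocks}
Suppose we are given a list of $J$ strings such that, for each $r$, at least $9J/10$ of them are good for $\HH_r$. Then there is a deterministic $(1,\,s/(32k),\,8Js)$-covering procedure for inputs drawn from $X$. It takes $\tO(kb)$ time per point, regardless of $J$.
\end{lemma}
\begin{proof}
If $|U|<8Js$, make every point its own center. Otherwise set aside fewer than $Js\le|U|/8$ points and cut the rest into blocks of size $s$, so that the number of blocks is a multiple of $J$. Give each string to the same number of blocks. On each block, run \Select\ with its string and the relation $d(x,y)\le r$. Output the $32k$ returned points as centers, and assign the points of the block that they cover. The bounds on time and on the number of centers are immediate.

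Suppose that $U$ is $r$-clusterable. At least a $3/8$ fraction of the points in blocks are inliers. If $f$ is the fraction of blocks with at least $s/4$ inliers, then $f+(1-f)/4\ge3/8$, so $f\ge1/6$. The relations of these blocks are rich. Hence at least a $1/6-1/10=1/15$ fraction of the blocks have both a rich relation and a good string. The number of assigned points is at least $\frac78\cdot\frac1{15}\cdot\frac1{16}|U|\ge|U|/300$.
\end{proof}

\section{Our Deterministic $k$-Median Algorithms}\label{sec:alg}

\subsection{The Algorithm with Advice (Proof of Theorem~\ref{thm:main})}

Each of the first three phases applies Lemma~\ref{lem:layers} to a covering procedure, and replaces the current input by the resulting sparsifier.

\medskip\noindent\textbf{Phase I.} Use Lemma~\ref{lem:recenter}. This leaves $O(n/\sqrt k)+\tO(k)$ points.

\medskip\noindent\textbf{Phase II.} Use Lemma~\ref{lem:hier} with $q=\lceil\sqrt k\,\delta\log n\rceil$ and $h=\max\{1,\lceil\log_q\min\{n,b\}\rceil\}$. This leaves $O(n/\min\{n,b\})+\tO(k)$ points.

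\medskip\noindent\textbf{Phase III.} Let $s$ be the smallest power of two that is at least $\sqrt{nk}$. The advice is a string that is good for $\bigcup_r\HH_r$. Use Lemma~\ref{lem:blocks} with this one string. This leaves $\tO(\sqrt{nk})$ points.

\medskip\noindent\textbf{Phase IV.} Run the algorithm of Theorem~\ref{thm:mp} and return its solution.

\medskip
If the term $\tO(k)$ dominates the size bound after Phase I or II, we skip to Phase IV. In particular, Phase III is skipped when $b\ge n$.

\medskip\noindent\textbf{The Advice.}
As $r$ varies, a tuple in $X^s$ gives at most $s^2+1$ relations. Hence $|\bigcup_r\HH_r|\le2^{sb}(s^2+1)\le2^{3sb}$. By Corollary~\ref{cor:good}, a random string is good with probability at least $1-e^{-\sqrt n}$.

\medskip\noindent\textbf{Approximation Ratio.}
The three sparsifiers have losses $O(1)$, $O(h)$ and $O(1)$. Three applications of Lemma~\ref{lem:compose} give the ratio $O(h)$. This is the claimed bound because $\log q\ge\frac12\log(k\delta\log n)$.

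\medskip\noindent\textbf{Running Time.}
Phase I takes $\tO(nk)$ time. Since $h\le\lceil\log n\rceil$, Phase II takes $\tO((n/\sqrt k)\cdot qk)=\tO(nk\delta)$ time. Phase III takes $\tO((n/b)\cdot kb)=\tO(nk)$ time, and Phase IV also takes $\tO(nk)$ time. \qed

\subsection{Removing the Advice (Proof of Theorem~\ref{thm:uniform})}

\begin{lemma}\label{lem:list}
Under Assumption~\ref{ass}, there is a constant $c\ge1$ with the following property. Given $s\ge2$ and $k,b\le s$, we can deterministically compute, in time $s^c$, a list of $J\le s^c$ strings that satisfies the hypothesis of Lemma~\ref{lem:blocks} for every $s$-computable $b$-bit space.
\end{lemma}
\begin{proof}
Fix such a space $X$ and a radius $r$. Let $D$ be a circuit of size at most $s$ that decides $d(x,y)\le r$ on $X$. Let $\HH_D$ be the family of relations $\{(i,j):D(x_i,x_j)=1\}$, where $x_1,\dots,x_s$ range over all of $\{0,1\}^b$. Then $\HH_r\subseteq\HH_D$ and $|\HH_D|\le2^{sb}$.

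The strings $a$ that are \emph{not} good for $\HH_D$ are recognized by a nondeterministic circuit. It guesses $x_1,\dots,x_s$ and $Q_1,\dots,Q_k$, computes the relation using $D$, and checks that the sets $Q_j$ witness richness. It then runs \Select\ with random bits $a$, and accepts if the coverage is below $1/16$. Its size is at most $N=s^{c_0}$ for an absolute constant $c_0$. By Corollary~\ref{cor:good}, it accepts at most an $e^{-5}$ fraction of all strings.

Take the list of Theorem~\ref{thm:prg} for this $N$. It depends on neither $X$ nor $r$. The fraction of the list that is not good for $\HH_r$ is at most $e^{-5}+1/20<1/10$.
\end{proof}

Set $\gamma=1/(4c+4)$. If $k\ge n^\gamma$, run the previous algorithm with $b$ replaced by $n$. It uses no advice and has ratio $O(1/\gamma)$.

Suppose that $k<n^\gamma$. Run Phases I and II as before. In Phase III, let $s$ be the smallest power of two that is at least $n^{2\gamma}$. Since the space is $n^\gamma$-computable, we have $b\le n^\gamma\le s$, so Lemma~\ref{lem:list} applies. Computing its list takes $O(\sqrt n)$ time, and $Js\le s^{c+1}=O(\sqrt n)$. With this list, Lemmas~\ref{lem:blocks} and~\ref{lem:layers} give, in $\tO(nk)$ time, a sparsifier with loss $O(1)$ and size
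\[
O(nk/s)+\tO(\sqrt n+k)=\tO(n^{1-\gamma}).
\]
Before Phase IV, sparsify once more, using Lemma~\ref{lem:hier} with $q=\lceil n^\gamma\rceil$ and height $\lceil1/\gamma\rceil$. This takes $\tO(n^{1-\gamma}\cdot qk)=\tO(nk)$ time, has loss $O(1/\gamma)$, and leaves $\tO(k)$ points. By Lemma~\ref{lem:compose}, the extra phase changes the ratio by a constant factor. \qed

\begin{proof}[Proof of Corollary~\ref{cor:poly}]
Strings of length at most $b$ form an $O(b)$-bit space that is $\tau$-computable for some $\tau=\poly(b)$. The quantities $\log n$ and $\log\Delta$, and the time to evaluate a distance, are also at most $\poly(b)$. If $\tau\le n^\gamma$, apply Theorem~\ref{thm:uniform} with $\delta=b$. Otherwise $n\le\tau^{1/\gamma}=\poly(b)$, and Theorem~\ref{thm:mp} is fast enough.
\end{proof}

\section{Our Lower Bounds}\label{sec:lower}

Fix a deterministic algorithm that makes at most $nk\delta$ queries, and give all points weight $1$. Let $M=\lceil4k\delta\log^2n\rceil$, and let $h\ge2$ be an integer with $M^{h+2}\le n$. In particular, $h\le\log n$.

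\subsection{The Adversary}

The adversary maintains a graph $F$ on $V$, initially empty. A vertex is \emph{open} while its degree in $F$ is below $M$. Let $\widehat F$ be the union of $F$ and a clique on the open vertices.

The adversary answers a query $(x,y)$ with $\min\{h,\dist_{\widehat F}(x,y)\}$. If the answer is below $h$, it adds a shortest $x$--$y$ path of $\widehat F$ to $F$. When the algorithm returns $S$, the adversary processes all pairs in $S\times V$ as further queries. The final metric is $d=\min\{h,\dist_{\widehat F}\}$.

\subsection{Analysis}

\begin{lemma}\label{lem:adv}
The metric $d$ agrees with every answer, and $\cost(S)\ge(h/4)\,\OPT(V)$.
\end{lemma}
\begin{proof}
The graph $\widehat F$ never gains an edge, so its distances never decrease. Every answer below $h$ is witnessed by a path that stays in $F$. This proves consistency.

A shortest path in $\widehat F$ has at most two open vertices, because open vertices are pairwise adjacent. So a query adds at most one edge to $F$, and that edge joins open vertices. Thus $F$ has maximum degree at most $M$ and at most $2nk\delta$ edges. At most $4nk\delta/M\le n/h^2$ vertices are not open. Using one open vertex as a center gives $\OPT^z\le n+h^zn/h^2\le2n$.

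Every point at distance less than $h$ from $S$ is joined to $S$ by a path in $F$ with fewer than $h$ edges. There are at most $kM^h\le n/2$ such points. Hence $\cost(S)^z\ge h^zn/2$.
\end{proof}

It remains to place this metric in a space that was fixed before the algorithm was chosen. We use distances to random sets, as in \cite{Mat96}, clamped to account for the clique.

\begin{lemma}\label{lem:embed}
The space $(V,d)$ embeds isometrically into $\{0,\frac12,1,\dots,h\}^{D}$ with the $\ell_\infty$ metric, for some $D\le M^{h+2}$.
\end{lemma}
\begin{proof}
Let $\rho(x)$ be $\frac12$ plus the distance in $F$ from $x$ to the nearest open vertex; it may be infinite. A shortest path in $\widehat F$ uses at most one edge outside $F$, so
\begin{equation}\label{eq:metric}
d(x,y)=\min\{h,\ \dist_F(x,y),\ \rho(x)+\rho(y)\}.
\end{equation}
For $A\subseteq V$ and $v\in\{\frac12,1,\dots,h\}$, define
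\[
g(x)=v-\min\{h,\dist_F(x,A)\},\qquad f_{A,v}(x)=\max\{-\rho(x),\ \min\{g(x),\rho(x)\}\}.
\]
Write $f=f_{A,v}$. The value $f(x)$ lies between $0$ and $g(x)$, and hence in $[v-h,v]$. The function $f$ changes by at most $1$ along an edge of $F$, because $g$ and $\rho$ do. (On components where $\rho$ is infinite, $f=g$.) Also, $|f|\le\rho$. By \eqref{eq:metric}, these three facts give $|f(x)-f(y)|\le d(x,y)$ for all $x,y$.

Say that $A$ \emph{isolates} a pair $(x,y)$ of distinct points if $x\in A$ and no other point of $A$ is at $F$-distance less than $h$ from $y$. For such a set, take $v=\min\{\rho(x),d(x,y)\}$. Then $f(x)=v$. By \eqref{eq:metric}, both $g(y)$ and $-\rho(y)$ are at most $v-d(x,y)$. Hence $f(y)\le v-d(x,y)$, and $f$ realizes the distance between $x$ and $y$.

Fewer than $M^h$ points are at $F$-distance less than $h$ from $y$. A random set that contains each point independently with probability $M^{-h}$ therefore isolates $(x,y)$ with probability at least $M^{-h}/e$. By a union bound, some $\lceil6M^h\ln n\rceil$ sets isolate all pairs. Use one coordinate $f_{A,v}+h-v$ for each of these sets and each of the $2h$ values of $v$. The number of coordinates is at most $14M^h\log^2n\le M^{h+2}$.
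\end{proof}

\subsection{Proofs of Theorems~\ref{thm:lower} and~\ref{thm:converse}}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $t=\lfloor\sqrt b\rfloor$, and let $X_b=\{0,\frac12,1,\dots,\frac{2^t-1}2\}^t$ with the $\ell_\infty$ metric. It has at most $2^b$ points. Put $h=\lfloor\log_M\min\{n,t\}\rfloor-2$. If $h<2$, the claimed bound is a constant and there is nothing to prove.

Otherwise run the adversary, stopping the algorithm with an arbitrary output if it tries to exceed its query budget. By Lemma~\ref{lem:embed}, the final metric is that of an input drawn from $X_b$. On this input the algorithm receives the same answers. So it was not stopped, and it returns the same set $S$. Its ratio is at least $h/4$ by Lemma~\ref{lem:adv}, and $\log M=O(\log(k\delta\log n))$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:converse}]
Let $\alpha$ be the ratio of the algorithm, and fix an integer $h>4\alpha$. For $n=2^\ell$, run the adversary on $V=\{0,1\}^\ell$ with $k=1$ and $\delta=\poly(\ell)$. Stop the algorithm with an arbitrary output if it exceeds its time or query bound. For large $\ell$ we have $M^{h+2}\le n$, so the algorithm violates its guarantee on the resulting metric $d_\ell$. Therefore $d_\ell$ is not $2^{\gamma\ell}$-computable.

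The whole interaction can be simulated in $2^{O(\ell)}$ time. Hence the language of triples $(x,y,r)$ with $|x|=|y|=\ell$, $r\in\{0,\dots,h\}$ and $d_\ell(x,y)\le r$ is in $\mathsf E$. It requires circuits of size more than $2^{\gamma\ell}$ on inputs of length $2\ell+O(1)$, and padding extends this to all large lengths. Finally, $\mathsf P=\mathsf{BPP}$ follows from \cite{IW97}.
\end{proof}

\section{Our Results for Dynamic Clustering}\label{sec:dynamic}

We prove Theorem~\ref{thm:dynamic}. Points have unit weight and the set is initially empty.

With $\delta=b$, Theorem~\ref{thm:main} gives a $k$-median algorithm with constant ratio $\alpha\ge1$ that takes $\tO(kb)$ time per point. Its advice depends on the input size only through the power of two $s$, so $O(\log n)$ strings serve all sizes up to $n$. For the version without advice, we use Theorem~\ref{thm:uniform} on sets of at least $\tau^{1/\gamma}$ points and Theorem~\ref{thm:mp} on smaller sets. This adds $\tO(\poly(\tau))$ time per point. Both versions also work for truncated metrics $\min\{d,R\}$, because each threshold relation of such a metric is a threshold relation of $d$.

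\subsection{The Data Structure}

\noindent\textbf{Building a Layer.}
Let $U$ be a set of $m>2k$ points. For $r=1,2,4,\dots$, run the static algorithm on $U$ with the metric $\min\{d,5\alpha r\}$. Stop at the first $r$ for which at least half of $U$ is within distance $4\alpha r$ of the returned centers. These points form a \emph{layer} with parameters $(m,r)$, divided into at most $k$ \emph{groups} of diameter at most $8\alpha r$. Put $\eta=1/(5\alpha)$.

\begin{lemma}\label{lem:far}
For every set $S^\star\subseteq X$ of at most $k$ points, more than $\eta m$ points of $U$ are at distance more than $r/4$ from $S^\star$.
\end{lemma}
\begin{proof}
If $r=1$, at most $k<m/2$ points of $U$ are within $1/4$ of $S^\star$. Let $r\ge2$ and $r'=r/2$, and suppose the claim fails. Choose a point of $U$ in each ball of radius $r'/2$ around $S^\star$ that meets $U$. In the metric $\min\{d,5\alpha r'\}$, these centers cost at most $mr'+\eta m\cdot5\alpha r'=2mr'$. The static algorithm therefore paid at most $2\alpha mr'$. By Markov's inequality, we would have stopped at $r'$.
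\end{proof}

To \emph{build} from a set, we remove layers one after another until at most $2k$ points remain. These form the \emph{pool}. Let $(m_i,r_i)$ be the parameters of layer $i$.

\medskip\noindent\textbf{Handling an Update.}
An inserted point joins the pool. A deleted point leaves its group or the pool. We then find the first layer $i$ such that more than $\eta m_i/2$ updates have occurred since it was built. We discard it and all later layers, and build from their points together with the pool. If there is no such layer but the pool has more than $4k$ points, we build further layers from the pool.

\medskip\noindent\textbf{Answering a Request.}
Map each nonempty group to one of its current members, and each pool point to itself. On the resulting weighted set, run the algorithm of Theorem~\ref{thm:mp}. For $k$-center, run the greedy $2$-approximation of \cite{Gon85} instead.

\subsection{Analysis}

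\noindent\textbf{Running Time.}
Every point in a later layer or in the pool was either left over when layer $i$ was built or inserted since. Hence $m_{i+1}\le m_i/2+\eta m_i/2\le0.6\,m_i$, and there are $O(\log n)$ layers. A request involves $O(k\log n)$ points and takes $\tO(k^2)$ time.

If layer $i$ is rebuilt after $t$ updates, the build involves at most $m_i+t=O(t)$ points. We charge it to those updates, so each update is charged at most once for each index $i$. A build from the pool involves $O(k)$ points, and is charged to the at least $2k$ insertions since the previous build. This gives the claimed update times.

\medskip\noindent\textbf{Approximation Ratio.}
Let $S^\star$ be optimal for the current set, and let $n_r$ count the current points at distance more than $r/4$ from it. By Lemma~\ref{lem:far} and the rebuilding rule, $n_{r_i}>\eta m_i/2$ for every layer. Since the $m_i$ decrease geometrically, $\sum_{i:r_i=r}m_i\le5n_r/\eta$ for every power of two $r$. The map used in a request therefore pays at most
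\[
\sum_im_i(8\alpha r_i)^z\le\frac{5(8\alpha)^z}{\eta}\sum_rr^zn_r=O(\OPT^z).
\]
It is a sparsifier with constant loss, and Lemma~\ref{lem:compose} completes the proof for $k$-median and $k$-means.

For $k$-center, take $S^\star$ to be an optimal $k$-center solution. Since $n_{r_i}>0$, every $r_i$ is less than four times the optimal radius. So each point is within a constant multiple of that radius from its representative. The representatives can themselves be covered by $k$ of their own points with twice the optimal radius. The greedy algorithm thus returns a constant approximation. \qed

\begin{thebibliography}{GMMO00}\small

\bibitem[Adl78]{Adl78} L.~Adleman. Two theorems on random polynomial time. In \emph{FOCS}, 1978.

\bibitem[ADTT25]{ADTT25} D.~Altschuler, P.~Dodos, K.~Tikhomirov, and K.~Tyros. Metric Poincar\'e inequalities for graphs. arXiv preprint, 2025.

\bibitem[BCLP23]{BCLP23} S.~Bhattacharya, M.~Costa, S.~Lattanzi, and N.~Parotsidis. Fully dynamic $k$-clustering in $\tilde O(k)$ update time. In \emph{NeurIPS}, 2023.

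\bibitem[BEF$^+$23]{BEF23} M.~Bateni, H.~Esfandiari, H.~Fichtenberger, M.~Henzinger, R.~Jayaram, V.~Mirrokni, and A.~Wiese. Optimal fully dynamic $k$-center clustering for adaptive and oblivious adversaries. In \emph{SODA}, 2023.

\bibitem[CF25]{CF25} M.~Costa and E.~Farokhnejad. Deterministic $k$-median clustering in near-optimal time. arXiv:2504.15115, 2025.

\bibitem[Cha16]{Cha16} C.-L.~Chang. Metric 1-median selection: Query complexity vs.\ approximation ratio. In \emph{COCOON}, 2016.

\bibitem[CSS23]{CSS23} V.~Cohen-Addad, D.~Saulpic, and C.~Schwiegelshohn. Deterministic clustering in high dimensional spaces: Sketches and approximation. In \emph{FOCS}, 2023.

\bibitem[CT21]{CT21} L.~Chen and R.~Tell. Simple and fast derandomization from very hard functions: Eliminating randomness at almost no cost. In \emph{STOC}, 2021.

\bibitem[DMOZ20]{DMOZ20} D.~Doron, D.~Moshkovitz, J.~Oh, and D.~Zuckerman. Nearly optimal pseudorandomness from hardness. In \emph{STOC}, 2020.

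\bibitem[EMM06]{EMM06} E.~Even-Dar, S.~Mannor, and Y.~Mansour. Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. \emph{J.\ Mach.\ Learn.\ Res.}, 7, 2006.

\bibitem[FNRS26]{FNRS26} S.~Forster, Y.~Nazari, R.~Rao K.~N., and A.~Skarlatos. Faster randomized and deterministic $k$-clustering on graphs. arXiv:2607.07615, 2026.

\bibitem[GM16]{GM16} O.~Grossman and D.~Moshkovitz. Amplification and derandomization without slowdown. In \emph{FOCS}, 2016. arXiv:1509.08123.

\bibitem[GMMO00]{GMMO00} S.~Guha, N.~Mishra, R.~Motwani, and L.~O'Callaghan. Clustering data streams. In \emph{FOCS}, 2000.

\bibitem[Gon85]{Gon85} T.~Gonzalez. Clustering to minimize the maximum intercluster distance. \emph{Theor.\ Comput.\ Sci.}, 38, 1985.

\bibitem[IW97]{IW97} R.~Impagliazzo and A.~Wigderson. P = BPP if E requires exponential circuits: Derandomizing the XOR lemma. In \emph{STOC}, 1997.

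\bibitem[Mat96]{Mat96} J.~Matou\v{s}ek. On the distortion required for embedding finite metric spaces into normed spaces. \emph{Israel J.\ Math.}, 93, 1996.

\bibitem[MP00]{MP00} R.~Mettu and C.~G.~Plaxton. The online median problem. In \emph{FOCS}, 2000. Full version in \emph{SIAM J.\ Comput.}, 32(3), 2003.

\bibitem[MP02]{MP02} R.~Mettu and C.~G.~Plaxton. Optimal time bounds for approximate clustering. In \emph{UAI}, 2002.

\bibitem[MV05]{MV05} P.~B.~Miltersen and N.~V.~Vinodchandran. Derandomizing Arthur--Merlin games using hitting sets. \emph{Comput.\ Complexity}, 14(3), 2005.

\bibitem[SU05]{SU05} R.~Shaltiel and C.~Umans. Simple extractors for all min-entropies and a new pseudorandom generator. \emph{J.\ ACM}, 52(2), 2005.

\end{thebibliography}

\end{document}
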